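\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{Uniqueness and Semidefiniteness of Low-Rank Representation from a Single Trace}
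\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) builds an affinity matrix for subspace segmentation by minimizing the nuclear norm of $\bZ$ subject to $\bX=\bX\bZ$. Ni, Sun, Yuan, Yan and Cheong proved that the minimizer is unique and is an orthogonal projector of the same rank as $\bX$, so that a positive semidefinite constraint is redundant. The existing proofs rest on norm inequalities for partitioned matrices or on more general matrix approximation theorems. We give a proof that needs no lemma. It expands one trace along the singular value decomposition of a competing matrix, and uses only that an orthogonal projector shortens every vector it moves. Optimality and uniqueness come out of the same displayed line, for every data matrix.
\end{abstract}

\section{Introduction}

This paper concerns the convex program behind low-rank segmentation of data drawn from a union of subspaces. The program, introduced by Liu, Lin and Yu~\cite{liu2010}, is the following.

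\begin{problem}[Low-Rank Representation]\label{prob:lrr}
Let the columns of $\bX\in\mathbb{R}^{d\times n}$ be data samples. Among the matrices $\bZ\in\mathbb{R}^{n\times n}$ with $\bX=\bX\bZ$, find all those whose singular values have the least sum.
\end{problem}

A solution serves as an affinity matrix for spectral clustering, so one would like it to be unique, symmetric and positive semidefinite. The formulation makes none of this evident: the objective is not strictly convex, and the constraint acts on one side of $\bZ$ only. The main theorem of Ni et al.~\cite[Theorem~6]{ni2010} establishes all three properties. Our purpose is to simplify its proof.

\subsection{Prior Work on the LRR Minimizer}

Wei and Lin~\cite{wei2011} obtained the theorem concurrently with~\cite{ni2010}. They identified the minimizer with the shape interaction matrix of Costeira and Kanade~\cite{costeira1998}, which is the orthogonal projector onto the row space of $\bX$. Liu, Sun and Yan~\cite{liu2010closed} extended the result to constraints $\bX=\bA\bZ$, and their proof also appears in~\cite{liu2013}. Each of these proofs changes bases, partitions a matrix, and compares its nuclear norm with those of its blocks. A second argument then gives uniqueness.

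Later work has widened the statement. Yu and Schuurmans~\cite{yu2011} derived optimality for all unitarily invariant norms from a generalized Eckart--Young--Mirsky theorem, and remarked that uniqueness holds for the Schatten $p$-norms with $p<\infty$. Related minimality properties of the pseudoinverse are treated in~\cite{zietak1997,dokmanic2017}. Fadili, Nghia and Phan~\cite{fadili2023} showed that the minimum is strong but need not be sharp.

Bounding the nuclear norm from below by a trace is a standard idea. It is the easy half of the duality with the operator norm~\cite{recht2010}. In the LRR literature, Zhang, Lin and Zhang~\cite{zhang2013} use $\trace(\bY)\le\|\bY\|_*$ and its equality case to analyze latent LRR. They prove it from a block inequality, and quote the uniqueness theorem as a separate input.

\subsection{Our Approach and Contribution}

We work with the singular vectors of a competing matrix $\bZ$. If $\bP$ is the projector onto the row space of $\bX$, the constraint reads $\bP\bZ=\bP$. A feasible $\bZ\ne\bP$ is therefore changed by $\bP$, so one of its left singular vectors is shortened by $\bP$. This makes the trace bound strict, and no block inequality or separate uniqueness argument is needed.

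Our contribution is this proof. The statements below are known and the ingredients are classical, but we know of no earlier account that proves the theorem in this way.

\section{Low-Rank Representation from a Single Trace}

We first fix notation, then state the theorem with its corollaries and prove it. The last two subsections treat related results from~\cite{liu2013,ni2010}; the main proof does not depend on them.

\subsection{Notation and Preliminaries}

All matrices are real. We write $\|\cdot\|$ for the Euclidean length of a vector and $\|\cdot\|_F$ for the Frobenius norm, and $\bZ\succeq\bzero$ means that $\bZ$ is symmetric positive semidefinite. The nuclear norm is defined by the singular value decomposition (SVD):
\begin{equation}\label{eq:svd}
\bZ=\sum_i\sigma_i\bu_i\bv_i^\top,\qquad \|\bZ\|_*=\sum_i\sigma_i .
\end{equation}
Here $\bu_i,\bv_i$ are unit vectors, and only terms with $\sigma_i>0$ are listed.

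For an orthogonal projector $\bP$ and a unit vector $\bu$, Pythagoras' theorem gives $\|\bP\bu\|^2=1-\|\bu-\bP\bu\|^2$. Thus
\begin{equation}\label{eq:short}
\|\bP\bu\|\le 1,\quad\text{with equality only if }\bP\bu=\bu .
\end{equation}

\subsection{Clean Data -- Optimality and Uniqueness at Once}

We consider Problem~\ref{prob:lrr} along with its semidefinite and rank versions:
\begin{align*}
&\text{(LRR)} && \min\ \|\bZ\|_* && \text{s.t. } \bX=\bX\bZ,\\
&\text{(LRR-PSD)} && \min\ \|\bZ\|_* && \text{s.t. } \bX=\bX\bZ,\ \bZ\succeq\bzero,\\
&\text{(LRANK)} && \min\ \rank(\bZ) && \text{s.t. } \bX=\bX\bZ.
\end{align*}

\begin{theorem}[\cite{ni2010}, Theorem 6]\label{thm:main}
Let $\bX\in\mathbb{R}^{d\times n}$ be any matrix, and let $r=\rank(\bX)$. Then \textbf{LRR} has exactly one minimizer $\bZ^*$, the orthogonal projector onto the row space of $\bX$. In particular $\bZ^*\succeq\bzero$, and
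\begin{equation}\label{eq:form}
\bQ^\top\bZ^*\bQ=\begin{bmatrix}\bI_r&\bzero\\ \bzero&\bzero\end{bmatrix}
\end{equation}
for some orthogonal $\bQ\in\mathbb{R}^{n\times n}$.
\end{theorem}

The three consequences drawn in~\cite{ni2010} can be read off from the projector.

\begin{corollary}[LRR and LRR-PSD]
$\bZ^*$ is also the unique minimizer of \textbf{LRR-PSD}.
\end{corollary}
\begin{proof}
The smaller feasible set still contains $\bZ^*$.
\end{proof}

\begin{corollary}[Block Structure; see also~\cite{costeira1998,liu2010}]
Let $\bX=[\bX_1,\dots,\bX_k]$, where the column spaces of the $\bX_j$ are independent. Then $\bZ^*$ is block-diagonal, and its $j$th block has the same rank as $\bX_j$.
\end{corollary}
\begin{proof}
By independence, $\sum_j\bX_j\mathbf{c}_j=\bzero$ if and only if every $\bX_j\mathbf{c}_j=\bzero$. So the null space of $\bX$ is the Cartesian product of those of the $\bX_j$. Taking orthogonal complements gives the same statement for row spaces. Hence $\bZ^*$ is block-diagonal, and its $j$th block is the projector onto the row space of $\bX_j$.
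\end{proof}

\begin{corollary}[LRR and LRANK]
$\bZ^*$ solves \textbf{LRANK}, and all three problems have optimal value $r$.
\end{corollary}
\begin{proof}
Every feasible $\bZ$ has $\rank(\bZ)\ge\rank(\bX\bZ)=r$, and $\rank(\bZ^*)=\|\bZ^*\|_*=r$.
\end{proof}

We now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bP$ be the orthogonal projector onto the row space of $\bX$. It has the form~\eqref{eq:form} for any orthogonal $\bQ$ whose first $r$ columns span that space, so $\|\bP\|_*=\trace(\bP)=r$. Since $\bX$ and $\bP$ have the same null space, the constraint $\bX(\bZ-\bI)=\bzero$ is equivalent to $\bP\bZ=\bP$. In particular, $\bP$ is feasible.

Let $\bZ\ne\bP$ be feasible, with SVD~\eqref{eq:svd}. Then $\bP\bZ\ne\bZ$, so $\bP\bu_i\ne\bu_i$ for some $i$. By Cauchy--Schwarz and~\eqref{eq:short},
\begin{equation}\label{eq:line}
\begin{split}
r=\trace(\bP\bZ)&=\sum_i\sigma_i\,\bv_i^\top\bP\bu_i\\
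&\le\sum_i\sigma_i\|\bP\bu_i\|<\sum_i\sigma_i=\|\bZ\|_* .
\end{split}
\end{equation}
So $\bP$ is the unique minimizer.
\end{proof}

\begin{remark}\label{rem:cert}
In the language of convex duality, $\bP$ is a dual certificate. The usual subgradient estimate does not give uniqueness here, however. For feasible $\bP+\bH$ it reads
\[
\|\bP+\bH\|_*\ge r+\|(\bI-\bP)\bH(\bI-\bP)\|_* .
\]
The last term vanishes on the feasible directions $\bH=(\bI-\bP)\bH\bP$, and nonzero such directions exist whenever $0<r<n$. For example,
\[
\bX=\begin{bmatrix}1&0\end{bmatrix},\quad
\bZ=\begin{bmatrix}1&0\\t&0\end{bmatrix},\quad
\|\bZ\|_*=\sqrt{1+t^2},
\]
and the increase is only of second order in $t$. Inequality~\eqref{eq:line} detects it because the left singular vector of $\bZ$ leaves the row space of $\bX$ as soon as $t\ne0$.
\end{remark}

\subsection{General Dictionaries and Corrupted Data}

The same observation covers a general dictionary if the trace is replaced by the triangle inequality for $\|\cdot\|_*$. Let $\bP$ be any orthogonal projector and $\bZ$ any matrix, possibly rectangular, with $\bP\bZ\ne\bZ$. The matrix $(\bP\bu_i)\bv_i^\top$ has nuclear norm $\|\bP\bu_i\|$, so~\eqref{eq:short} gives
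\begin{equation}\label{eq:general}
\|\bP\bZ\|_*\le\sum_i\sigma_i\|\bP\bu_i\|<\|\bZ\|_* .
\end{equation}
For a coordinate projector, this recovers the partitioned matrix lemma of~\cite[Lemma~11]{ni2010} with its equality case.

\begin{theorem}[\cite{liu2013}, Theorem 4.1]
If $\bX=\bA\bZ$ is solvable, its unique solution of least nuclear norm is $\bA^\dagger\bX$, where $\bA^\dagger$ is the pseudoinverse of $\bA$.
\end{theorem}
\begin{proof}
Let $\bP=\bA^\dagger\bA$, the orthogonal projector onto the row space of $\bA$. Every solution $\bZ$ has $\bP\bZ=\bA^\dagger\bX$, and this is again a solution because $\bA\bP=\bA$. Now apply~\eqref{eq:general}.
\end{proof}

Similarly, suppose that $(\bZ,\bE)$ minimizes $\|\bZ\|_*+\rho(\bE)$ subject to $\bX=\bA\bZ+\bE$, where $\rho$ is any real-valued noise penalty. The pair $(\bP\bZ,\bE)$ is also feasible, so~\eqref{eq:general} forces $\bP\bZ=\bZ$. This is the conclusion of~\cite[Theorem~4.3]{liu2013}.

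\subsection{Eigenvalue Thresholding by Completing the Square}

The algorithm of~\cite{ni2010} for corrupted data relies on one further theorem. For completeness we include its standard reduction to projection onto the semidefinite cone~\cite{higham1988}. For a symmetric matrix $\bB$, let $\bB_+$ be obtained by setting the negative eigenvalues to zero in its spectral decomposition.

\begin{theorem}[\cite{ni2010}, Theorems 14 and 16]
Let $\bG\in\mathbb{R}^{n\times n}$, $\mu>0$ and $\bB=\frac12(\bG+\bG^\top)-\frac1\mu\bI$. Then $\bB_+$ is the unique minimizer of $\frac1\mu\|\bM\|_*+\frac12\|\bM-\bG\|_F^2$ over $\bM\succeq\bzero$.
\end{theorem}
\begin{proof}
A matrix $\bM\succeq\bzero$ is symmetric and has $\|\bM\|_*=\trace(\bM)$, so the objective equals $\frac12\|\bM\|_F^2-\trace(\bM\bB)$ plus a constant. Put $\bB_-=\bB_+-\bB$, so that $\bB_-\succeq\bzero$ and $\bB_+\bB_-=\bzero$. Up to a constant, the objective is then
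\[
\tfrac12\|\bM-\bB_+\|_F^2+\trace(\bM\bB_-).
\]
Both terms are nonnegative, and they vanish together exactly when $\bM=\bB_+$.
\end{proof}

\section{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists what each direct proof of Theorem~\ref{thm:main} uses beyond the SVD and elementary facts about projectors.

\begin{table}[!htbp]
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\centering
\begin{tabular}{p{0.14\columnwidth}|p{0.36\columnwidth}|p{0.32\columnwidth}}
\hline
Proof & Optimality & Uniqueness\\
\hline
\cite{ni2010} & QR factorization, block triangularization, eigenvalue monotonicity & Equality case of a block inequality, applied to a perturbation\\
\hline
\cite{wei2011} & Full SVDs of both $\bX$ and $\bZ$, inequality for diagonal blocks & Determination of the rank, singular values and singular subspaces of a minimizer\\
\hline
\cite{liu2010closed,liu2013} & Three lemmas, including a block inequality derived from~\cite{ni2010} & Equality case of that inequality, applied to a perturbation\\
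\hline
Here & Cauchy--Schwarz for vectors, in~\eqref{eq:line} & Nothing further\\
\hline
\end{tabular}
\end{table}

One can also get a short proof by quoting a stronger result. For instance, every feasible $\bZ$ satisfies
\[
\bZ^\top\bZ=\bP+(\bZ-\bP)^\top(\bZ-\bP),
\]
so the theorem follows from the strict monotonicity of $\bM\mapsto\trace(\bM^{1/2})$ on the semidefinite cone. Monotonicity of this kind underlies the representer theorems of Argyriou, Micchelli and Pontil~\cite{argyriou2009}. The theorem also follows from the inequality of Bhatia and Kittaneh~\cite{bhatia1990}, by which the squared nuclear norm of a partitioned matrix is at least the sum of the squared nuclear norms of its blocks. In both cases the quoted result does the work, by comparing the spectra of different matrices. The proof through~\eqref{eq:line} quotes no such comparison. It does not even use the triangle inequality for the nuclear norm.

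\section{Summary and Outlook}

The uniqueness and semidefiniteness of the LRR minimizer follow from two facts: the constraint says $\bP\bZ=\bP$, and $\bP$ shortens any singular vector it moves. For corrupted data, the argument places the columns of a minimizer in the row space of the dictionary, but it does not determine the spectrum. In particular, it does not explain the near-symmetry of robust solutions that Ni et al.\ observed in their experiments.

\end{document}
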